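\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mkvc}{\textsc{max $k$-vertex cover}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\SOL}{\mathrm{SOL}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{sseh}{Small-Set Expansion Hypothesis}

\title{\textbf{Approximation of maximum $k$-vertex cover in bipartite graphs with a lopsided optimum}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study \mkvc{} in bipartite graphs when some optimal solution has at most~$\kappa k$ vertices in one color class. For every sufficiently small fixed~$\kappa$, we give a randomized polynomial algorithm with ratio $1-5\sqrt{\kappa/\ln(1/\kappa)}$. Under the Small-Set Expansion Hypothesis, ratio $1-\frac15\sqrt{\kappa/\ln(1/\kappa)}$ is \textbf{NP}-hard to achieve. We also show that, for $\kappa\le1/4$, the natural linear relaxation can be rounded within ratio $2/(2+\sqrt\kappa-\kappa)$, which is its exact integrality gap whenever~$1/\kappa$ is a perfect square.
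\end{abstract}

\section{Introduction}

Given a graph with~$n$ vertices and~$m$ edges and an integer~$k$, \mkvc{} asks for~$k$ vertices that touch as many edges as possible. It remains \textbf{NP}-hard when the graph is bipartite~\cite{AS1,CMPS,JV}.

Linear programming gives ratio~$3/4$ in general graphs~\cite{AgS}, and ratios~$4/5$~\cite{AS2} and then~$8/9$~\cite{CMPS} in bipartite ones. Semidefinite programming gives a ratio numerically evaluated at~$0.929$~\cite{RT,Man,AuS}, and the Unique Games hardness for general graphs has the same numerical value~\cite{AuS}. We know of no better published ratio for bipartite graphs. On the combinatorial side, Paschos~\cite{Pas} reaches~$0.7$ in bipartite graphs by taking vertices of largest degree in one color class and completing them optimally in the other. Bonnet et al.~\cite{BEPS} prove ratio~$34/47$ for a related method and give computational evidence for~$0.821$.

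The analysis of~\cite{Pas} eliminates its parameters one after another until only $\mu=k_1/k_2$ is left, where $k_1\le k_2$ are the numbers of optimal vertices in the two color classes. Its guarantee tends to~$3/4$ as $\mu\to0$. Yet at $\mu=0$ the problem is solved exactly by sorting one class. This suggests a question that seems not to have been raised: \textit{how does the best achievable ratio behave when the optimum lies almost entirely in one color class, and which class of methods attains it?}

We measure the imbalance by an upper bound~$\kappa$ on $k_1/k=\mu/(1+\mu)$. The few minority vertices may well cover most of the edges, so they cannot be ignored. Our answers are the following.
\begin{itemize}
\item Sorting, in the manner of~\cite{Pas}, achieves ratio $1-2\sqrt\kappa$ (Lemma~\ref{sort}).
\item For $\kappa\le1/4$, linear programming achieves $2/(2+\sqrt\kappa-\kappa)$ (Theorem~\ref{lpthm}). This is~$8/9$ at $\kappa=1/4$ and exceeds~$0.93$ for $\kappa\le1/30$. It is the exact integrality gap of the natural relaxation when~$1/\kappa$ is a perfect square.
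\item The order~$\sqrt\kappa$, on which these two methods agree, is not the right one. For small fixed~$\kappa$, a randomized algorithm running in time~$n^{O(\kappa^{-4})}$ achieves $1-5\sqrt{\kappa/\ln(1/\kappa)}$ (Theorem~\ref{sdpthm}).
\item Under the Small-Set Expansion Hypothesis, achieving $1-\frac15\sqrt{\kappa/\ln(1/\kappa)}$ is \textbf{NP}-hard for small fixed~$\kappa$ (Theorem~\ref{hardthm}).
\end{itemize}
So, under this hypothesis and unless $\mathbf{NP}\subseteq\mathbf{BPP}$, the approximation threshold is
$$
1-\Theta\left(\sqrt{\kappa/\log(1/\kappa)}\right)\qquad\text{as }\kappa\to0.
$$
The constants are not optimized, and Theorem~\ref{sdpthm} overtakes Theorem~\ref{lpthm} only for extremely small~$\kappa$.

The closest result in spirit is that of Ghoshal and Lee~\cite{GL}. Under the same hypothesis they determine, up to a constant factor, the best ratio for densest subgraphs of a given small relative size, and a logarithmic gain appears there too. Their ratios tend to~$0$, whereas we need the error term of a ratio tending to~$1$. As for techniques, Theorem~\ref{lpthm} refines the interpolation between two solutions that underlies the ratio~$8/9$ in~\cite{BDO,CMPS}. Theorem~\ref{sdpthm} borrows conditioning from~\cite{BRS,RT} and marginal-preserving Gaussian thresholds from~\cite{RT}; what we add is the rule for the minority class. Theorem~\ref{hardthm} uses tuples of vertices with resampled coordinates, an idea of~\cite{RS,RST} also used in~\cite{Man2}. Our analysis of it is a direct martingale argument.

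Finally, an approximation schema for all bipartite graphs is announced in the preprint~\cite{Pas2}. We make no use of that claim. By Theorem~\ref{hardthm}, it would imply that the hypothesis is false or that $\mathbf P=\mathbf{NP}$.

\section{Preliminaries}

Let $B(V_1,V_2,E)$ be a simple bipartite graph and let $0<\kappa\le1/4$. We use the following notations and conventions:
\begin{itemize}
\item $\delta(K)$ is the number of edges covered by a set $K\subseteq V=V_1\cup V_2$;
\item a \emph{solution} is a set of at most~$k$ vertices, and~$\opt$ is the best value of a solution;
\item a solution~$K$ is \emph{$\kappa$-lopsided} if $|K\cap V_1|\le\kappa k$, and~$\opt_\kappa$ is the best value of such a solution;
\item $\Lambda=\ln(1/\kappa)$ and $\omega=\sqrt{\kappa/\Lambda}$;
\item $o(1)$ denotes a quantity that tends to~$0$ with~$\kappa$, uniformly in the instance.
\end{itemize}
Our algorithms compete with~$\opt_\kappa$ on every instance, hence with~$\opt$ when some optimum is $\kappa$-lopsided. If the minority class is unknown, one runs them a second time with~$V_1$ and~$V_2$ exchanged.

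We often use the following \emph{trimming} procedure. Given $A,Y\subseteq V$ and $j\le|Y\setminus A|$, start from $A\cup Y$ and repeatedly delete a vertex outside~$A$ whose removal uncovers the fewest edges, until~$j$ vertices outside~$A$ remain. When~$i$ such vertices are present, a deletion loses at most a fraction~$1/i$ of what they add to~$\delta(A)$. So the final set covers at least
\begin{equation}\label{trim}
\delta(A)+\frac{j}{|Y\setminus A|}\cdot\bigl(\delta(A\cup Y)-\delta(A)\bigr)
\end{equation}
edges.

We also use Gebelein's inequality~\cite{Geb}: if $g,g'$ are jointly Gaussian with correlation coefficient~$\rho$, then any square-integrable functions $\phi(g),\phi'(g')$ have correlation coefficient at most~$|\rho|$ in absolute value.

In a regular graph on vertex-set~$W$, with loops and parallel edges allowed, the \emph{staying probability} of $S\subseteq W$ is the probability that a random neighbor of a uniform vertex of~$S$ lies in~$S$.

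\begin{sseh}[\cite{RS}]
For every $\eta>0$ there is a rational $\sigma>0$ for which it is \textbf{NP}-hard to distinguish regular graphs of the following two kinds:
\begin{itemize}
\item[] \textsc{yes}: some set of~$\sigma|W|$ vertices has staying probability at least $1-\eta$;
\item[] \textsc{no}: every set of~$\sigma|W|$ vertices has staying probability at most~$\eta$.
\end{itemize}
\end{sseh}
We may assume that~$\sigma|W|$ is an integer at least~$2$. We may also assume $\sigma\le\eta$, since otherwise a random set shows that no large graph is of the second kind.

\section{The algorithms~\ldots}

We build three solutions, one for each class of methods.

\subsubsection*{$\SOL_1$: sorting}

For every $i\le\min\{k,|V_1|\}$, take the~$i$ vertices of largest degree in~$V_1$, and add up to $k-i$ vertices of~$V_2$ covering the most remaining edges. Keep the best set found.

\begin{lemma}\label{sort}
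$\delta(\SOL_1)\ge(1-2\sqrt\kappa)\cdot\opt_\kappa$.
\end{lemma}
\begin{proof}
If $|V_1|\le k$, all edges are covered. Otherwise set $z=\delta(\SOL_1)$ and $i=\lfloor\sqrt\kappa\,k\rfloor<k$. Let~$S$ consist of the first~$i$ vertices of~$V_1$. The first $i+1$ vertices cover at most~$z$ edges, so every vertex of $V_1\setminus S$ has degree at most $z/(\sqrt\kappa\,k)$. If~$O$ attains~$\opt_\kappa$, it follows that $\delta(S\cup(O\cap V_2))\ge\opt_\kappa-\sqrt\kappa\,z$. Since $k-i\ge(1-\sqrt\kappa)|O\cap V_2|$, expression~(\ref{trim}) gives $z\ge(1-\sqrt\kappa)(\opt_\kappa-\sqrt\kappa\,z)$, and the claim follows.
\end{proof}

\subsubsection*{$\SOL_2$: linear programming}

Compute an optimal point~$x$ of the relaxation
$$
\LP_\kappa=\max\Bigl\{\sum_{uv\in E}\min\{1,x_u+x_v\}\;:\;x\in[0,1]^V,\ \sum_{v\in V}x_v\le k,\ \sum_{u\in V_1}x_u\le\kappa k\Bigr\}.
$$
For~$\xi$ uniform in $[0,1]$, let $K_\xi=\{u\in V_1:x_u\ge\xi\}\cup\{v\in V_2:x_v\ge1-\xi\}$. Then
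\begin{equation}\label{chain}
\Ex|K_\xi|\le k,\qquad\Ex|K_\xi\cap V_1|\le\kappa k,\qquad\Ex\,\delta(K_\xi)=\LP_\kappa.
\end{equation}
At most $n+1$ sets occur with positive probability. For any two of them, $A$ and~$A'$, one of the differences $A\setminus A'$, $A'\setminus A$ lies in~$V_1$ and the other in~$V_2$. Let~$\SOL_2$ be the best of the following:
\begin{enumerate}
\item each of these sets that has size at most~$k$;
\item each of these sets that has size greater than~$k$, trimmed to size~$k$;
\item for each pair with $|A|<k<|A'|$, the set $A\cup A'$ trimmed to size~$k$ while keeping~$A$.
\end{enumerate}
Set $\psi(y)=\sqrt y-y$ for $y\le1/4$ and $\psi(y)=1/4$ for $y\ge1/4$. This function is concave and nondecreasing.

\begin{lemma}\label{pair}
Let $A,A'$ be two of the sets~$K_\xi$ with $|A|<k<|A'|$. Let $s+t=1$ and $s|A|+t|A'|=k$, and define~$\kappa'$ by $s|A\cap V_1|+t|A'\cap V_1|=\kappa'k$. Then
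$$
s\,\delta(A)+t\,\delta(A')\le\left(1+\frac{\psi(\kappa')}2\right)\cdot\delta(\SOL_2).
$$
\end{lemma}
\begin{proof}
Write $z=\delta(\SOL_2)$, $|A|=(1-d)k$, $|A'|=(1+e)k$ and $|A\setminus A'|=qk$. Then $sd=te$, $d\le1-q$ and $|A'\setminus A|=(d+e+q)k$. By~(\ref{trim}), Items~2 and~3 give, respectively,
$$
\delta(A')-z\le ez\qquad\text{and}\qquad(e+q)\bigl(\delta(A)-z\bigr)+d\bigl(\delta(A')-z\bigr)\le0.
$$
Hence
\begin{align*}
s\,\delta(A)+t\,\delta(A')-z&\le\left(t-\frac{sd}{e+q}\right)\bigl(\delta(A')-z\bigr)=\frac{tq}{e+q}\bigl(\delta(A')-z\bigr)\\
&\le\frac{teq}{e+q}\,z\le\frac z2\,t\sqrt{eq}=\frac z2\sqrt{stdq}.
\end{align*}
It remains to prove $\sqrt{stdq}\le\psi(\kappa')$. We always have
$$
\sqrt{stdq}\le\sqrt{sq(1-s)(1-q)}\le\sqrt{sq}\,(1-\sqrt{sq})\le\psi(sq).
$$
This settles the case $\kappa'\ge1/4$. It also settles the case $A\setminus A'\subseteq V_1$, where $sq\le\kappa'$. In the remaining case $\kappa'<1/4$ and $A'\setminus A\subseteq V_1$, so $\kappa'\ge t(d+e)=d$. As $st\le1/4$ and $q\le1$, we get $\sqrt{stdq}\le\sqrt{\kappa'}/2\le\psi(\kappa')$.
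\end{proof}

\subsubsection*{$\SOL_3$: semidefinite programming}

Here~$\kappa$ is a small constant. We assume $k\ge\kappa^{-2}$, since otherwise exhaustive search is fast enough. We also assume $\opt_\kappa\ge1$ and guess $Z=\opt_\kappa$ by trying all values up to~$m$.

Introduce variables~$X_v$, $v\in V$, with $X_v^2=X_v$, and call~$X_v$ and $1-X_v$ \emph{literals}. A \emph{pseudo-expectation of level~$\ell$} is a linear functional~$\pE$ on polynomials of degree at most $\ell+2$, with $\pE[1]=1$, such that $\pE[I\cdot h]\ge0$ whenever~$I$ is a product of at most~$\ell$ literals and~$h$ is one of the following:
\begin{itemize}
\item the square of an affine function, or a product of two literals;
\item $k-\sum_{v\in V}X_v$, or $\kappa k-\sum_{u\in V_1}X_u$, or $\sum_{uv\in E}(X_u+X_v-X_uX_v)-Z$.
\end{itemize}
These conditions form a semidefinite program of size~$n^{O(\ell)}$. It is feasible, as one sees by evaluating polynomials at a solution attaining~$\opt_\kappa$. If~$J$ is a literal with $\pE[J]>0$, the \emph{conditioned} functional $h\mapsto\pE[Jh]/\pE[J]$ has level $\ell-1$. Write
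$$
x_v=\pE[X_v],\qquad\Gamma_{uv}=\pE[X_uX_v]-x_ux_v.
$$
The matrix~$\Gamma$ is positive semidefinite, and $\Gamma_{vv}=x_v(1-x_v)$. As is customary, we disregard the numerical precision of semidefinite programming and of Gaussian sampling.

\begin{lemma}\label{cond}
In time~$n^{O(\kappa^{-4})}$ one can find a pseudo-expectation of level~$0$ such that $\sum_{v\in V_2}\Gamma_{vw}^2\le\kappa^4k$ for every $w\in V_2$.
\end{lemma}
\begin{proof}
Start from level $\lceil\kappa^{-4}\rceil$. The potential $\sum_{v\in V_2}\Gamma_{vv}$ always lies in $[0,k]$. Suppose that~$w$ violates the claim, so that $\Gamma_{ww}>0$. Condition on~$X_w$ with probability~$x_w$ and on $1-X_w$ otherwise. By the law of total variance, the expected decrease of the potential is $\sum_{v\in V_2}\Gamma_{vw}^2/\Gamma_{ww}>4\kappa^4k$. Choose the outcome with the smaller potential and repeat. The process stops within $\kappa^{-4}/4$ steps.
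\end{proof}

Fix such a pseudo-expectation and set
$$
L=\frac{1.2}{\sqrt{\kappa\Lambda}},\qquad H=\{v\in V_2:x_v>1-1/L\}.
$$
Draw a centered Gaussian vector $(g_v)_{v\in V}$ with covariance matrix~$\Gamma$. Build a set~$Y$ as follows, using fresh independent randomness for every coin:
\begin{enumerate}
\item take each $v\in V_2\setminus H$ with probability~$x_v$;
\item take each $v\in H$ unless $g_v<-t_v\sqrt{\Gamma_{vv}}$, where a standard normal variable exceeds~$t_v$ with probability $1-x_v$ (if $x_v=1$, always take~$v$);
\item give each $u\in V_1$ two chances of being taken, the first with probability $\min\{1,Lx_u\}$ and the second with probability $1-\exp(-Lg_u^2)$.
\end{enumerate}
Trim~$Y$ to size~$k$ if it is larger. Let~$\SOL_3$ be the best outcome of $\lceil20mn/\omega\rceil$ independent trials.

The first chance alone would lose about~$1/L$ per edge and spend~$L\kappa k$ vertices, which leads again to an error of order~$\sqrt\kappa$. The second chance exploits the fact that a vertex of~$H$ is omitted only when its Gaussian coordinate is about $\sqrt{2\ln L}$ standard deviations or more away from~$0$.

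\begin{lemma}\label{edge}
$\Ex\,\delta(Y)\ge\bigl(1-(2.5+o(1))\omega\bigr)\cdot Z$.
\end{lemma}
\begin{proof}
Consider an edge~$uv$ with $u\in V_1$ and $v\in V_2$. Put $s=1-x_v$ and $c=\pE[X_u(1-X_v)]$, so that $0\le c\le\min\{x_u,s\}$. The quantities $x_v+c$ sum to at least~$Z$ over all edges. The edge is covered with probability $x_v+\pi$, where $\pi=\Pr[u\in Y,\ v\notin Y]$. We compare~$\pi$ with~$c$.

If $s\ge1/L$ or $x_u\ge1/L$, the first chance gives $\pi\ge s\cdot\min\{1,Lx_u\}\ge\min\{s,x_u\}\ge c$, and nothing is lost.

Suppose now that $s,x_u<1/L$, so $v\in H$. Let~$t$ be the value that a standard normal variable exceeds with probability~$1/L$, and set $\beta=Lt^2/3$. We claim that
\begin{equation}\label{loss}
\pi\ge c-\frac1{L^2}-\frac1\beta.
\end{equation}
Put $c'=c-x_us=-\Gamma_{uv}$, and note that $c'\ge c-1/L^2$. If $c'\le0$, then~(\ref{loss}) is trivial, so assume $0<c'\le s$.

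Fix a value of~$g_v$ for which~$v$ is omitted. Since $t_v\ge t$, the conditional law of~$g_u$ is normal with mean~$a$ and variance~$b$, where
$$
a=\frac{-c'g_v}{s(1-s)}\ge\frac{tc'}{\sqrt s},\qquad b\le\Gamma_{uu}\le\frac1L.
$$
The second chance therefore fails with conditional probability
$$
\frac1{\sqrt{1+2Lb}}\exp\left(-\frac{La^2}{1+2Lb}\right)\le\exp\left(-\frac{\beta c'^2}s\right).
$$
Using $1-e^{-y}\ge y/(1+y)$ and then $s\ge c'$, we obtain
$$
\pi\ge\left(\frac1s+\frac1{\beta c'^2}\right)^{-1}\ge\left(\frac1{c'}+\frac1{\beta c'^2}\right)^{-1}=c'-\frac{c'}{1+\beta c'}\ge c'-\frac1\beta.
$$
This proves~(\ref{loss}).

Finally, $t^2=(2+o(1))\ln L=(1+o(1))\Lambda$. So $1/\beta=(2.5+o(1))\omega$, while $1/L^2=o(\omega)$. Every edge that incurs this loss has $x_v+c\ge1-1/L$, and summing over the edges proves the lemma.
\end{proof}

\begin{lemma}\label{size}
The relative excess $\chi=\max\{0,|Y|-k\}/k$ satisfies $\Ex\chi\le2.4\,\omega+2\kappa$.
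\end{lemma}
\begin{proof}
A vertex $u\in V_1$ is taken with probability at most $Lx_u+L\Gamma_{uu}\le2Lx_u$. Hence $\Ex|Y\cap V_1|\le2L\kappa k=2.4\,\omega k$.

Each $v\in V_2$ is taken with probability exactly~$x_v$, so $\Ex|Y\cap V_2|\le k$. For $v,w\in H$, the indicators of $v\in Y$ and $w\in Y$ have variances~$\Gamma_{vv}$ and~$\Gamma_{ww}$. By Gebelein's inequality, their covariance is at most~$|\Gamma_{vw}|$. Since $|H|\le2k$ and $k\ge\kappa^{-2}$, Lemma~\ref{cond} and the Cauchy--Schwarz inequality give
$$
\operatorname{Var}|Y\cap V_2|\le k+\sum_{v,w\in H}|\Gamma_{vw}|\le k+2k\sqrt{2k\cdot\kappa^4k}\le4\kappa^2k^2.
$$
Thus the expected excess of $|Y\cap V_2|$ over~$k$ is at most~$2\kappa k$.
\end{proof}

\section{\ldots their approximation ratios~\ldots}

\begin{theorem}\label{lpthm}
For $0<\kappa\le1/4$, solution~$\SOL_2$ is computed in deterministic polynomial time, and
$$
\delta(\SOL_2)\ge\frac2{2+\sqrt\kappa-\kappa}\cdot\LP_\kappa\ge\frac2{2+\sqrt\kappa-\kappa}\cdot\opt_\kappa.
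$$
If $\kappa=1/j^2$ for an integer $j\ge2$, some instance has $\opt=2\,\LP_\kappa/(2+\sqrt\kappa-\kappa)$.
\end{theorem}
\begin{proof}
The law of~$K_\xi$ is a mixture of point masses at sets of size at most~$k$ and of two-point laws as in Lemma~\ref{pair}. To see this, repeatedly pair a set larger than~$k$ with a set smaller than~$k$, in the proportions giving mean size~$k$, until the mass of one of them is used up. As $\Ex|K_\xi|\le k$, all the mass of the larger sets gets paired. A point mass has value at most~$\delta(\SOL_2)$. Average Lemma~\ref{pair} over the mixture. By~(\ref{chain}) and Jensen's inequality, $\LP_\kappa\le(1+\psi(\kappa)/2)\cdot\delta(\SOL_2)$.

For the second claim, let $k=j^2$ and $|V_2|=j^2+j$. Let~$V_1$ consist of~$j$ hubs adjacent to all of~$V_2$, together with~$j$ private leaves for each vertex of~$V_2$. Assigning~$1/j$ to the hubs and $1-1/j$ to~$V_2$ shows that $\LP_\kappa\ge(j^2+j)(2j-1)=j^3(2+\sqrt\kappa-\kappa)$. A solution with~$i$ hubs covers at most
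$$
i(j^2+j)+(j^2-i)(2j-i)=2j^3-i(j-i)\le2j^3
$$
edges. Together with the first claim, this gives equality.
\end{proof}

\begin{theorem}\label{sdpthm}
For every sufficiently small fixed $\kappa>0$, solution~$\SOL_3$ is computed in time~$n^{O(\kappa^{-4})}$ and, with probability at least $1-e^{-n}$,
$$
\delta(\SOL_3)\ge\left(1-5\sqrt{\frac\kappa{\ln(1/\kappa)}}\right)\cdot\opt_\kappa.
$$
\end{theorem}
\begin{proof}
Consider the random variable $\delta(Y)-(1-5\omega)(1+\chi)Z$. It never exceeds~$m$. By Lemmata~\ref{edge} and~\ref{size}, its expectation is at least $(0.1-o(1))\omega Z\ge\omega/20$. So it is positive with probability at least $\omega/(20m)$. In that event, by~(\ref{trim}), the trimmed set covers at least $\delta(Y)/(1+\chi)>(1-5\omega)Z$ edges. All trials fail with probability at most~$e^{-n}$.
\end{proof}

\section{\ldots and a matching lower bound}

\begin{theorem}\label{hardthm}
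Assume the Small-Set Expansion Hypothesis. For every sufficiently small fixed $\kappa>0$, given a simple bipartite graph, an integer~$k$ and a number~$Z$, it is \textbf{NP}-hard to distinguish between the following cases:
\begin{itemize}
\item $\opt\ge Z$, and every optimal solution is $\kappa$-lopsided;
\item $\opt<\bigl(1-\frac15\sqrt{\kappa/\ln(1/\kappa)}\bigr)\cdot Z$.
\end{itemize}
\end{theorem}
An algorithm with ratio $1-\omega/5$ on instances having a $\kappa$-lopsided optimum would distinguish the two cases. The rest of the section proves the theorem.

\subsubsection*{The parameters}

Set
$$
\rho=\sqrt{\kappa\Lambda},\qquad\tau=\frac{0.9}\Lambda,\qquad\theta=\tau^2,\qquad M=\left\lceil\frac2{\rho\theta^2}\right\rceil.
$$
Choose a rational $\eta>0$ with $\eta\le\kappa^5$ and $18M^2\eta/\theta\le\kappa$. Let $\sigma\le\eta$ be given by the hypothesis, and put
$$
R=\lfloor\rho/\sigma\rfloor,\qquad r=\lfloor\tau R\rfloor,\qquad\varepsilon=1-(1-\sigma)^r,\qquad\varepsilon'=1-(1-\sigma)^R.
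$$
All these numbers depend on~$\kappa$ only. For small~$\kappa$ we have $R\ge\kappa^{-4}$ and
\begin{equation}\label{par}
\varepsilon=(0.9+o(1))\omega,\qquad\varepsilon'=(1+o(1))\rho,\qquad\varepsilon\varepsilon'=(0.9+o(1))\kappa.
\end{equation}

\subsubsection*{The construction}

Let~$G$ be a regular graph on~$W$, with the edges at each vertex numbered. A \emph{move} consists of~$r$ edge numbers, $R-r$ vertices of~$W$ and a permutation of~$R$ positions. It transforms a tuple $a\in W^r$ into a tuple of~$W^R$: replace each coordinate by the indicated neighbor, append the $R-r$ vertices, and permute. Number the moves $1,\dots,D$, and write~$a^{(j)}$ for the result of move~$j$ on~$a$. The number~$D$ is polynomial in the size of~$G$, and $D\ge R\ge\kappa^{-4}$.

Let~$N$ be a prime with $D<N\le2D$. We build~$B$ in three steps.
\begin{enumerate}
\item Let $P=W^r\times(\mathbb F_N\setminus\{0\})\times\mathbb F_N$ and $Q=W^R\times\mathbb F_N$. Join $(a,\alpha,\beta)\in P$ to $(a^{(j)},\alpha j+\beta)\in Q$ for $j=1,\dots,D$. These~$D$ neighbors are distinct.
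\item Replace each vertex of~$P$ by a fixed number of twins, and each vertex of~$Q$ by another fixed number of twins, joining twins of adjacent vertices. Choose these two polynomially bounded numbers so that the new sets, still called~$P$ and~$Q$, satisfy $|Q|=\varepsilon|P|$. All vertices of~$P$ now have the same degree $\Delta\ge D$.
\item Attach~$\Delta$ private leaves to each vertex of~$P$.
\end{enumerate}
Let $V_2=P$, and let~$V_1$ consist of~$Q$ and the leaves. The graph is simple and has $m=2\Delta|P|$ edges. Set
$$
k=(1-\varepsilon)|P|+\varepsilon'|Q|,\qquad Z=\left(1-\frac{\varepsilon(1+\eta)}2\right)m.
$$
The number~$k$ is an integer because~$\sigma|W|$ is. A solution with~$k_1$ vertices in~$V_1$ omits at least
\begin{equation}\label{omit}
\varepsilon(1-\varepsilon')|P|+k_1
\end{equation}
vertices of~$P$.

\subsubsection*{The YES case}

Let~$S$ have size~$\sigma|W|$ and staying probability at least $1-\eta$. Take the vertices of~$P$ whose tuple avoids~$S$ and the vertices of~$Q$ whose tuple meets~$S$. These are exactly~$k$ vertices.

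If~$a$ is uniform among the tuples of~$W^r$ that meet~$S$, its first coordinate lying in~$S$ is uniform in~$S$. So, for a random move~$j$, the tuple~$a^{(j)}$ meets~$S$ with probability at least $1-\eta$. The~$\varepsilon|P|$ omitted vertices of~$P$ therefore leave at most $\varepsilon(1+\eta)\Delta|P|$ edges uncovered, and $\opt\ge Z$.

Consider now an optimal solution with~$k_1$ vertices in~$V_1$. Counting its uncovered leaf edges by~(\ref{omit}), we get
$$
\Delta\bigl(\varepsilon(1-\varepsilon')|P|+k_1\bigr)-k_1\le\varepsilon(1+\eta)\Delta|P|.
$$
By~(\ref{par}), $k_1\le\frac\Delta{\Delta-1}\,\varepsilon(\varepsilon'+\eta)|P|=(0.9+o(1))\kappa k$. Hence this solution is $\kappa$-lopsided.

\subsubsection*{The NO case}

The main point is that no subset of~$Q$, whatever its size, can be strongly favored by a fraction of~$P$ comparable to~$\varepsilon$.

\begin{lemma}\label{sampler}
Suppose that~$G$ is a \textsc{no} instance. Let $f:W^R\to[0,1]$ have mean~$p$, and let $F(a)=\frac1D\sum_jf(a^{(j)})$. For small~$\kappa$ and uniform $a\in W^r$,
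$$
\Pr[F(a)>p+1/2]\le\kappa^{0.55}.
$$
\end{lemma}
\begin{proof}
Averaging~$f$ over the permutations of its coordinates changes neither~$p$ nor~$F$, so assume that~$f$ is symmetric. Let~$b_1,\dots,b_r$ be independent random neighbors of $a_1,\dots,a_r$, and let $c_1,\dots,c_R$ be independent and uniform in~$W$. Define
$$
F_i=\Ex\bigl[f(b_1,\dots,b_i,c_{i+1},\dots,c_R)\bigm|a_1,\dots,a_i\bigr].
$$
Then $F_0=p$ and $F_r=F(a)$.

\emph{The increments have small variance.} Fix~$i$ and $a_1,\dots,a_{i-1}$. The function
$$
\phi(c_i,\dots,c_R)=\Ex_b\,f(b_1,\dots,b_{i-1},c_i,\dots,c_R)
$$
is symmetric, with mean~$F_{i-1}$ and variance at most~$1/4$. Put $h(c)=\Ex[\phi\mid c_i=c]-F_{i-1}$. By symmetry, $h(c_i),\dots,h(c_R)$ are the projections of $\phi-F_{i-1}$ on the mean-zero functions of the single coordinates. These spaces are mutually orthogonal, so $(R-i+1)\,\Ex h^2\le1/4$ and
$$
\Ex h^2\le\nu:=\frac1{4(R-r)}.
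$$
Let~$\bar h(w)$ be the average of~$h$ over a random neighbor of~$w$. Then $F_i-F_{i-1}=\bar h(a_i)$. Since~$G$ is regular, $\Ex\bar h=0$ and $\Ex\bar h^2\le\nu$.

\emph{Large increments are rare.} Let $U=\{\bar h>\theta\}$ and $U'=\{h>\theta/2\}$. By Chebyshev's inequality, both sets have density at most $4\nu/\theta^2$. This is at most~$M\sigma$, because $(R-r)\sigma\ge\rho/2$. Split each of them into at most~$3M$ parts of size at most $\sigma|W|/2$. A part of~$U$ and a part of~$U'$ lie in a common set of size~$\sigma|W|$, whose staying probability is at most~$\eta$. So, for a uniform vertex~$w$ and a random neighbor~$w'$,
$$
\Pr[w\in U,\ w'\in U']\le9M^2\eta\sigma.
$$
As $h\le1$, a random neighbor of any vertex of~$U$ lies in~$U'$ with probability at least~$\theta/2$. Hence~$U$ has density at most $18M^2\eta\sigma/\theta\le\kappa\sigma$. Since $r\sigma\le1$, the probability that some increment $F_i-F_{i-1}$ exceeds~$\theta$ is at most~$\kappa$.

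\emph{The truncated increments concentrate.} Given the past, $\zeta_i=\min\{F_i-F_{i-1},\theta\}$ has nonpositive mean and second moment at most~$\nu$. Take $\lambda=2/\tau$, so that $\lambda\theta=2\tau$. For $y\le2\tau$ we have $e^y\le1+y+e^{2\tau}y^2/2$. So the conditional expectation of~$e^{\lambda\zeta_i}$ is at most $\exp(e^{2\tau}\lambda^2\nu/2)$. Using $r\nu\le\tau/(4(1-\tau))$ and Markov's inequality,
$$
\Pr\Bigl[\sum_{i=1}^r\zeta_i>\frac12\Bigr]\le\exp\left(-\frac1\tau+\frac{e^{2\tau}}{2\tau(1-\tau)}\right)=\kappa^{5/9-o(1)}.
$$
Adding the probability~$\kappa$ of a large increment proves the lemma, since $5/9>0.55$.
\end{proof}

Let~$K$ be any solution, and let $p=|K\cap Q|/|Q|$. Denote by~$f(b,y)$ the fraction of the twins of~$(b,y)$ that belong to~$K$, and by~$f(b)$ its average over $y\in\mathbb F_N$. For a twin~$v$ of $(a,\alpha,\beta)$, the fraction of its neighbors in~$Q$ that belong to~$K$ is
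$$
\pi(v)=\frac1D\sum_{j=1}^Df\bigl(a^{(j)},\alpha j+\beta\bigr).
$$
Fix~$a$ and let $(\alpha,\beta)$ be uniform. Then~$\pi(v)$ has mean~$F(a)$. For $j\ne j'$, the pair $(\alpha j+\beta,\alpha j'+\beta)$ is uniform among pairs of distinct elements, so two different terms of the sum have covariance at most $1/(N-1)\le1/D$. Thus~$\pi(v)$ has variance at most~$2/D$, and it exceeds $F(a)+\kappa$ with probability at most $2/(D\kappa^2)\le\kappa$.

By Lemma~\ref{sampler}, all vertices $v\in P$, except for a fraction $\kappa^{0.55}+\kappa=o(\varepsilon)$, satisfy
$$
\pi(v)\le\min\{1,p+1/2\}+\kappa.
$$
By~(\ref{omit}), the solution omits at least $\varepsilon(1-\varepsilon'+p)|P|$ vertices of~$P$. An omitted vertex~$v$ has $(2-\pi(v))\Delta$ incident edges not covered by $K\cap Q$. The leaves in~$K$ cover at most $k\le|P|$ edges, which is at most~$\kappa m$. So the fraction of uncovered edges is at least
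$$
\frac\varepsilon2\,\bigl(1+p-o(1)\bigr)\bigl(\max\{1,3/2-p\}-\kappa\bigr)-\kappa.
$$
Now $(1+p)\cdot\max\{1,3/2-p\}\ge3/2$ for every $p\in[0,1]$. This is clear for $p\ge1/2$, and for $p\le1/2$ the product equals $3/2+p(1/2-p)$. Hence $\opt\le\bigl(1-(3/4-o(1))\varepsilon\bigr)m$.

\subsubsection*{The resulting gap}

We have $Z=\bigl(1-(1/2+o(1))\varepsilon\bigr)m$. So, by~(\ref{par}), the \textsc{no} case gives
$$
\frac\opt Z\le1-\left(\frac14-o(1)\right)\varepsilon=1-(0.225-o(1))\,\omega<1-\frac\omega5
$$
for small~$\kappa$. This completes the proof of Theorem~\ref{hardthm}. \qed

\begin{thebibliography}{99}
\small
\bibitem{AgS} A.~A. Ageev and M.~Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. \emph{J. Comb. Optim.}, 8, 2004.
\bibitem{AS1} N.~Apollonio and B.~Simeone. The maximum vertex coverage problem on bipartite graphs. \emph{Discrete Appl. Math.}, 165, 2014.
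\bibitem{AS2} N.~Apollonio and B.~Simeone. Improved approximation of maximum vertex coverage problem on bipartite graphs. \emph{SIAM J. Discrete Math.}, 28, 2014.
\bibitem{AuS} P.~Austrin and A.~Stankovi\'c. Global cardinality constraints make approximating some Max-2-CSPs harder. arXiv:1907.04165, 2019.
\bibitem{BDO} A.~Badanidiyuru, S.~Dobzinski and S.~Oren. Optimization with demand oracles. In \emph{Proc. EC}, 2012.
\bibitem{BRS} B.~Barak, P.~Raghavendra and D.~Steurer. Rounding semidefinite programming hierarchies via global correlation. In \emph{Proc. FOCS}, 2011.
\bibitem{BEPS} \'E.~Bonnet, B.~Escoffier, V.~Th. Paschos and G.~Stamoulis. Purely combinatorial approximation algorithms for maximum $k$-vertex cover in bipartite graphs. \emph{Discrete Optim.}, 27, 2018.
\bibitem{CMPS} B.~Caskurlu, V.~Mkrtchyan, O.~Parekh and K.~Subramani. On partial vertex cover and budgeted maximum coverage problems in bipartite graphs. In \emph{Proc. IFIP TCS}, 2014.
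\bibitem{Geb} H.~Gebelein. Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. \emph{Z. Angew. Math. Mech.}, 21, 1941.
\bibitem{GL} S.~Ghoshal and E.~Lee. A characterization of approximability for biased CSPs. arXiv:2201.04617, 2022.
\bibitem{JV} G.~Joret and A.~Vetta. Reducing the rank of a matroid. arXiv:1211.4853, 2012.
\bibitem{Man2} P.~Manurangsi. Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the Small Set Expansion Hypothesis. arXiv:1705.03581, 2017.
\bibitem{Man} P.~Manurangsi. A note on Max $k$-Vertex Cover: faster FPT-AS, smaller approximate kernel and improved approximation. arXiv:1810.03792, 2018.
\bibitem{Pas} V.~Th. Paschos. Combinatorial approximation of maximum $k$-vertex cover in bipartite graphs within ratio~0.7. \emph{RAIRO Oper. Res.}, 52(1):305--314, 2018. arXiv:1502.07930.
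\bibitem{Pas2} V.~Th. Paschos. A polynomial time approximation schema for maximum $k$-vertex cover in bipartite graphs. arXiv:1909.08435, 2019.
\bibitem{RS} P.~Raghavendra and D.~Steurer. Graph expansion and the Unique Games Conjecture. In \emph{Proc. STOC}, 2010.
\bibitem{RST} P.~Raghavendra, D.~Steurer and M.~Tulsiani. Reductions between expansion problems. In \emph{Proc. CCC}, 2012. arXiv:1011.2586.
\bibitem{RT} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{Proc. SODA}, 2012.
\end{thebibliography}

\end{document}
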